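# Lower Bounds for Iterative Rounding of the Directed-Component Relaxation of Steiner Tree

Claude

*Autonomous unpublished manuscript*

The *iterative randomized rounding* algorithm for Steiner tree [Byrka, Grandoni, Rothvoß, Sanità '13] solves an LP over components with at most $k$ terminals, contracts a component sampled from the solution, and solves the LP again. As $k$ grows, its guarantee tends to $\ln 4$ in general graphs and to $73/60$ in quasi-bipartite graphs. To our knowledge, no unconditional lower bound on its limiting ratio was known.

We prove that the ratio is at least $607/480-\delta$, for every $\delta>0$ and all sufficiently large $k$. Here $607/480>1.264$. The bound holds for every choice of optimal LP solutions and every rule for selecting components from their supports, so it also covers the derandomized algorithm. The instances have integrality gap at most $1+\delta$. The same constant was recently obtained by Li, Zeng, Zhang and Zhang for an algorithm that solves a different LP only once. Our contribution is a construction that survives reoptimization.

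The construction also shows that $73/60$ is exactly the limiting ratio on quasi-bipartite graphs, when ties between optimal LP solutions are broken adversarially and components may have inner terminals, as in the original algorithm.

Categories and Subject Descriptors: F.2.2 [**Nonnumerical Algorithms and Problems**]

Additional Key Words and Phrases: Steiner tree, iterative rounding, lower bounds, LP duality

## 1. INTRODUCTION

An instance of the *Steiner tree* problem consists of an undirected graph $G$ with positive edge costs $c$ and a set $R$ of *terminals*. The other nodes are *Steiner nodes*. We look for a cheapest tree containing $R$, and write $opt$ for its cost. The instance is *quasi-bipartite* if no two Steiner nodes are adjacent. Approximation within $96/95$ is **NP**-hard [Chlebík and Chlebíková 2008].

Byrka et al. [2013] improved the ratio $1.55$ of Robins and Zelikovsky [2005] by means of the following relaxation. A *component* $C$ is a minimum-cost Steiner tree on a subset of the terminals. One terminal of $C$ is its *sink*, and the others are its *sources*. Let $\delta^+(X)$ consist of the components that have a source in $X$ and their sink outside $X$. For a *root* $r\in R$, the *directed-component cut relaxation* is

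$$
\min\Big\{\sum_C c(C)x_C \;:\; x(\delta^+(X))\ge 1\ \text{ for all }\emptyset\ne X\subseteq R\setminus\{r\},\quad x\ge 0\Big\}. \tag{DCR}
$$

We denote its value by $opt_f$. Keeping only the components with at most $k$ terminals gives $k$-DCR. For constant $k$ this LP can be solved in polynomial time, and its value is at most $(1+1/\lfloor\log_2k\rfloor)\,opt_f$ [Borchers and Du 1997; Byrka et al. 2013].

*Iterative randomized rounding* solves $k$-DCR and samples a component with probability proportional to $x_C$. It buys and contracts that component, and repeats until one terminal is left.

**THEOREM 1** [Byrka et al. 2013]. *If iterative randomized rounding uses a $(1+\varepsilon/2)$-approximate solution to DCR in every iteration, its expected cost is at most $(\ln4+\varepsilon)\,opt$. On quasi-bipartite instances it is at most $(73/60+\varepsilon)\,opt$.*

How far could a better analysis, or a better way of selecting components, lower these constants? Integrality gap examples do not answer this, since they compare the output with $opt_f$ and not with $opt$. A bad instance must contain a cheap tree and keep the LP away from that tree after every contraction.

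### 1.1 Our Results and Techniques

We consider the following process, which we call a *$k$-run*.

> (1) Repeat for any number of rounds:
>
> &emsp;(1a) Compute an optimal solution $x$ to $k$-DCR for the current instance, with any root.
>
> &emsp;(1b) Choose any set of components with $x_C>0$. Buy and contract them.
>
> (2) Buy a spanning tree on the remaining terminals, in the metric closure.

The cost of a run is that of the union of its components, plus that of the last tree. All choices may be made with unlimited computing power.

**THEOREM 2.** *For every $\delta>0$ there are an integer $k_0$ and arbitrarily large instances with $opt\le(1+\delta)\,opt_f$ on which every $k$-run with $k\ge k_0$ costs at least $(607/480-\delta)\,opt$.*

This includes DCR itself, which is the case $k=|R|$. For all sufficiently small $\varepsilon$, it implies the same bound for the randomized, phase-based and derandomized algorithms of Byrka et al. (Corollary 13).

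On quasi-bipartite graphs we match the upper bound.

**THEOREM 3.** *For every $\delta>0$ there are an integer $k_0$ and a quasi-bipartite instance with unit costs such that the following holds for all $k\ge k_0$. For a suitable choice of an optimal extreme point of $k$-DCR in each iteration, iterative randomized rounding pays at least $(73/60-\delta)\,opt$ with probability one.*

Hence $73/60$ cannot be replaced by a smaller constant in Theorem 1. Unlike Theorem 2, this result depends on tie-breaking and uses components with inner terminals. DCR allows such components. We make no claim on quasi-bipartite graphs for the variant that forbids them.

Both theorems start from a tree with colored leaves. Many *planted* copies of this tree form a cheap solution. Each component bought by the algorithm connects about one color class of each planted copy to the root. What remains of the copy is then more expensive per terminal, and the algorithm pays this rising price.

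The obstacle is reoptimization. Components that were not bought stay in the graph, and any part of them that escaped the contraction would be a bargain at the new prices. We therefore arrange that one purchase damages all competing components in the same way as it damages the planted copies.

To this end we index the competing components by $1,\dots,D$ and give each terminal the set of indices that connect it. Inside any copy of the tree, the sets belonging to different colors share one index and partition the others. The shared index connects the whole copy, and any other index connects one color class. The competing components are bundles of parts of such copies. As a result, a single explicit dual solution controls the whole graph after any sequence of purchases. This is our *Slack Lemma*.

### 1.2 Related Work

Goemans et al. [2012] proved that $\ln 4$ and $73/60$ also bound the integrality gap of DCR, and Traub and Zenklusen [2022] reached $\ln4+\varepsilon$ by local search. Hajiaghayi and Hajiaghayi [2026] obtained the ratio $\ln4-3\cdot10^{-6}$.

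The closest work is that of Li et al. [2026]. They obtain a $1.288$-approximation by solving a set-partitioning LP once and processing its support in random order. In their Appendix B they give $607/480$ as a lower bound for that algorithm. The constant thus appears there first. We do not improve it, and we claim no novelty for the tree in Lemma 12, which may well coincide with theirs. A bound for their algorithm does not apply to one that solves a new LP after each purchase, or that selects its components freely. These are the two features that Theorem 2 handles.

Gröpl et al. [2001] gave lower bounds for several combinatorial algorithms, including tight ones on quasi-bipartite instances. Hougardy and Kirchner [2006] proved a lower bound of $1.385$ for the relative greedy algorithm. Hyatt-Denesik et al. [2023] showed that the witness-tree analysis behind Theorem 1 cannot certify a ratio below $991/732$. That result limits the analysis rather than the algorithm.

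Our index sets are in the spirit of the partition systems used for set cover hardness [Feige 1998]. The quantity $\Psi$ in Section 3.1 is the potential of a cooperative game in the sense of Hart and Mas-Colell [1989].

### 1.3 Organization

Section 2 collects basic facts about DCR. Section 3 builds the instance and proves the Slack Lemma. Section 4 bounds the cost of a run. Section 5 proves Theorems 2 and 3. Section 6 treats derandomization, approximate LP solutions and post-processing.

## 2. PRELIMINARIES

We write $[m]=\{1,\dots,m\}$ and $z(X)=\sum_{u\in X}z(u)$. Ties between minimum-cost trees on a terminal set may be broken arbitrarily. Components with a single terminal cost nothing and change nothing, so we ignore them.

A tree is *full* if its terminals are exactly its leaves. Consider a tree whose leaves are terminals, directed towards a sink. It splits at its inner terminals into full trees, and each of its sources is a source of exactly one of them.

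Let $z\ge0$ be a vector of *prices* on the terminals, with $z(r)=0$. For a directed tree $F$ put
$$slack(F)=c(F)-z(sources(F)).$$
Slack is additive over the splitting into full trees. The constraints for singleton sets show that every feasible $x$ with root $r$ satisfies

$$
\sum_C c(C)x_C=\sum_C slack(C)\,x_C+\sum_{u\ne r}z(u)\,x(\delta^+(\{u\}))\ \ge\ \sum_C slack(C)\,x_C+z(R). \tag{1}
$$

We work with trees in the graph itself. If an algorithm works in the metric closure, each of its components expands into a minimum-cost tree of the graph, and our arguments apply to that tree. The non-root terminals of our contracted instances have positive prices, so expanding a component of slack zero adds no terminal.

It is known that the choice of root does not matter [Polzin and Vahdati Daneshmand 2003; Chakrabarty et al. 2013]. We include the standard flow-reversal argument; compare [Goemans and Myung 1993].

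**LEMMA 4.** *A feasible solution for root $r'$ can be turned into a feasible solution for root $r$ by moving weight between orientations of the same tree.*

PROOF. Form a network on the terminals and components. It has an uncapacitated arc from every source of $C$ to $C$, and an arc of capacity $x_C$ from $C$ to its sink. By feasibility it carries a unit flow $f$ from $r$ to $r'$. For each source $u$ of $C$, move weight $f(u,C)$ from $C$ to the same tree with sink $u$.

Let $\emptyset\ne X\subseteq R\setminus\{r\}$. Such a move changes $x(\delta^+(X))$ by $f(u,C)\,(\mathbf 1[sink(C)\in X]-\mathbf 1[u\in X])$. The total change is the net flow into $X$, namely $\mathbf 1[r'\in X]$. If $r'\notin X$, the constraint held before and still holds. Otherwise its left-hand side has grown by one. □

## 3. FROM A COLORED TREE TO AN INSTANCE

We first define the colored trees (Section 3.1), then the instance (Section 3.2), and finally its dual solutions (Section 3.3).

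### 3.1 Templates

A *template* is a tree $T$ with positive rational edge costs and leaf set $L\cup\{\rho\}$, where $\rho\notin L$, together with a surjective coloring $\chi:L\to[P]$ with $P\ge2$. For $S\subseteq[P]$ let $L_S=\chi^{-1}(S)$. For a set $Y$ of leaves, $T[Y]$ is the smallest subtree containing $Y$.

A *piece* is a pair $(Z,t)$ consisting of a nonempty set $Z\subseteq L$ of sources and a leaf $t\notin Z$. Its cost is $c(Z,t)=c(T[Z\cup\{t\}])$. Define

$$
\varphi(S)=\max\big\{y(L)\;:\;y\in\mathbb R^L_{\ge0},\ \ y=0\text{ outside }L_S,\ \ y(Z)\le c(Z,t)\text{ for all pieces }(Z,t)\big\}. \tag{2}
$$

The function $\varphi$ is monotone, and $\varphi(\emptyset)=0$. The *potential* of the template is

$$
\Psi=\sum_{\emptyset\ne S\subseteq[P]}\frac{\varphi(S)}{|S|\binom{P}{|S|}}.
$$

For each $S$ fix a rational optimal solution $y^S$ of (2).

Dropping a source never makes a piece more expensive, so only pieces with $Z\subseteq L_S$ matter in (2). By LP duality, there is a rational fractional cover of $L_S$ by the source sets of such pieces, of total cost $\varphi(S)$. By dropping sources again, we may assume that every leaf of $L_S$ is covered with weight exactly one.

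Choose $q\ge1$ such that $q+1$ is a common denominator of all these covers. There are arbitrarily large such $q$. Scaling by $q+1$ gives a multiset $\mathcal K_S$ of pieces with sources in $L_S$ such that:

- every $\ell\in L_S$ is a source of exactly $q+1$ members of $\mathcal K_S$;
- the members of $\mathcal K_S$ have total cost $(q+1)\varphi(S)$.

### 3.2 The Instance

**Terminals.** Put $D=Pq+1$. Let $\Sigma$ be the set of maps $\sigma:[D]\to\{0,1,\dots,P\}$ that take the value $0$ once and every other value $q$ times, and let $N=|\Sigma|$. The terminal set is $R=U\cup\{r\}$, where $U=\Sigma\times L$. The *index set* of $u=(\sigma,\ell)$ is
$$Q(u)=\sigma^{-1}(\{0,\chi(\ell)\}).$$
By symmetry, every $(q+1)$-subset of $[D]$ is the index set of the same positive number of terminals.

A *state* is a set $W\subseteq[D]$. It will record the indices bought so far. For $w\notin W$ define

$$
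U_W=\{u\in U: Q(u)\cap W=\emptyset\},\qquad A_{W,w}=\{u\in U_W: w\in Q(u)\}.
$$

The terminals of $U_W$ are *alive*, and those of $U\setminus U_W$ are *dead*. The state is *active* if $U_W\neq\emptyset$, that is, if $|W|\le D-q-1$.

Put $S_W(\sigma)=\emptyset$ if $0\in\sigma(W)$, and $S_W(\sigma)=[P]\setminus\sigma(W)$ otherwise. Thus $(\sigma,\ell)$ is alive exactly when $\chi(\ell)\in S_W(\sigma)$. Define
$$y_W(\sigma,\ell)=y^{S_W(\sigma)}(\ell).$$
This is zero on dead terminals.

Call $(\sigma,\ell)$ and $(\sigma',\ell)$ *twins* if $\sigma$ and $\sigma'$ agree outside $Q(\sigma,\ell)$. Twins have the same index set. A twin class has $q+1$ members, one for each position of the value $0$ within that set.

**LEMMA 5.** *For every state $W$, twins have the same value of $y_W$. For $w\notin W$, the set $A_{W,w}$ is the disjoint union of the twin classes of the terminals $(\sigma,\ell)$ with $\sigma(w)=0$ and $\ell\in L_{S_W(\sigma)}$. Consequently*

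$$
y_W(A_{W,w})=(q+1)\sum_{\sigma:\,\sigma(w)=0}\varphi(S_W(\sigma)). \tag{3}
$$

PROOF. If $W$ meets the common index set of two twins, both have value zero. Otherwise their maps agree on $W$, and $S_W(\sigma)$ depends only on the restriction of $\sigma$ to $W$.

Membership in $A_{W,w}$ depends only on the index set, so $A_{W,w}$ is a union of twin classes. Each of these classes has exactly one member with $\sigma(w)=0$. Conversely, every alive terminal with $\sigma(w)=0$ lies in $A_{W,w}$. Summing over the classes gives (3). □

**Edges.** Fix a small rational $\kappa>0$, and for $0\le j<D$ put
$$\theta_j=\frac{\kappa}{2|U|}\Big(1+\frac{j}{PD}\Big).$$
These numbers increase strictly, and they satisfy $\theta_j<(1+1/P)\theta_0$ and $\theta_j|U|<\kappa$. They serve only to break ties.

The graph $G$ is built as follows. Every copy of a tree has its own inner nodes, which are Steiner nodes.

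(i) For each $\sigma\in\Sigma$ add a *planted* copy of $T$. Identify $\rho$ with $r$, and each $\ell\in L$ with $(\sigma,\ell)$.

(ii) For each active $W$ and each $w\notin W$ add a *gadget* $F(W,w)$. It has a new Steiner node $h$, its *hub*, joined to $r$ by an edge of cost $\theta_{|W|}|A_{W,w}|$. For every $\sigma$ with $\sigma(w)=0$ and every member $(Z,t)$ of $\mathcal K_{S_W(\sigma)}$, the gadget contains a copy of $T[Z\cup\{t\}]$. In this copy, identify $t$ with $h$ and each $\ell\in Z$ with a twin of $(\sigma,\ell)$. For fixed $\sigma$ and $\ell$, use each of the $q+1$ twins once.

(iii) In every copy, add $\kappa$ to the cost of each edge incident to a terminal (including $r$).

Each copy in (i) or (ii) was made for a particular $\sigma$, which we call its *label*. By Lemma 5, $F(W,w)$ is a full tree with terminal set $A_{W,w}\cup\{r\}$. The planted copies together form a Steiner tree, so

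$$
opt\le N\big(c(T)+\kappa(|L|+1)\big). \tag{4}
$$

### 3.3 The Slack Lemma

For an active state $W$ define prices by
$$z_W(u)=y_W(u)+\kappa+\theta_{|W|}\qquad(u\in U_W),$$
and $z_W=0$ on the dead terminals and on $r$. By (3) and the properties of the multisets $\mathcal K_S$,

$$
c(F(W,w))=z_W(A_{W,w}). \tag{5}
$$

We first show that these prices cannot pay for the hub edge of any other state.

**LEMMA 6.** *If $W\ne W'$ are active and $w'\notin W'$, then*
$$\theta_{|W|}\,|A_{W',w'}\cap U_W|<\theta_{|W'|}\,|A_{W',w'}|.$$

PROOF. The set $A_{W',w'}$ is nonempty, so the claim is clear if $|W|<|W'|$. Otherwise choose $w\in W\setminus W'$. If $w=w'$, the left-hand side is zero.

Suppose $w\ne w'$. The index set of a uniformly random member of $A_{W',w'}$ is a uniformly random $(q+1)$-subset of $[D]\setminus W'$ containing $w'$. It contains $w$ with probability $q/(D-|W'|-1)\ge1/P$. The left-hand side is therefore at most
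$$(1+1/P)(1-1/P)\,\theta_0|A_{W',w'}|<\theta_0|A_{W',w'}|.\qquad\square$$

**LEMMA 7** [Slack Lemma]. *Let $W$ be active. Under the prices $z_W$, every full tree $F$ of $G$, directed towards any of its terminals, has nonnegative slack. The slack is zero if and only if the sink is $r$ and $F=F(W,w)$ for some $w\notin W$.*

PROOF. Let $Y$ be the terminal set of $F$, and let $v\in Y$ be its sink. The Steiner nodes of $F$ induce a connected graph, so $F$ lies in one planted copy or in one gadget. By Lemma 5, in a copy with label $\sigma$, the terminal identified with $\ell\in L$ has $y_W$-value $y^{S_W(\sigma)}(\ell)$. Hence the constraints of (2) hold for $y_W$ inside every copy.

*Case 1: $F$ contains no hub.* Then $F$ lies in a single copy, and $c(F)-\kappa|Y|$ is the cost of the corresponding subtree of $T$. Apply (2) to the piece with sink $v$ and sources $Y\setminus\{v,r\}$. This gives $y_W(Y\setminus\{v,r\})\le c(F)-\kappa|Y|$, which also holds if there are no such sources. Therefore
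$$z_W(Y\setminus\{v\})\le c(F)-\kappa|Y|+\kappa(|Y|-1)+\theta_{|W|}|U|<c(F).$$

*Case 2: $F$ contains the hub of $F(W',w')$.* Put $X=Y\setminus\{r\}\subseteq A_{W',w'}$, and split $F$ at the hub. Apart from the hub edge, each branch is a copy of $T[Z'\cup\{t\}]$ for a piece $(Z',t)$, with $t$ at the hub. Summing (2) over the branches gives

$$
c(F)\ \ge\ y_W(X)+\kappa|X|+\mathbf 1[r\in Y]\cdot\theta_{|W'|}|A_{W',w'}|. \tag{6}
$$

If $v\ne r$, then
$$z_W(Y\setminus\{v\})\le y_W(X)+\kappa(|X|-1)+\theta_{|W|}|U|<c(F).$$

If $v=r$, then (6) yields
$$slack(F)\ge\theta_{|W'|}|A_{W',w'}|-\theta_{|W|}|X\cap U_W|.$$
For $W'\ne W$ this is positive by Lemma 6. For $W'=W$ it is positive unless $X=A_{W,w'}$. In that case $F$ is the whole gadget, whose slack is zero by (5). □

## 4. THE COST OF A RUN

Throughout this section $k\ge|U|+1$. Let $G_W$ be obtained from $G$ by merging the dead terminals with $r$. Every full tree of $G_W$ comes from a full tree of $G$ with the same slack, so the Slack Lemma holds in $G_W$.

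### 4.1 One round

**LEMMA 8.** *Let $W$ be active. The value of $k$-DCR on $G_W$ is $z_W(U_W)$. For any root, every component in the support of an optimal solution is an orientation of a gadget $F(W,w)$. The total weight on each terminal set is the same in all optimal solutions.*

PROOF. By Lemma 4 we may take $r$ as the root. By the Slack Lemma, all components have nonnegative slack. Moreover, a component of slack zero is a union of gadgets $F(W,w)$ with disjoint source sets. Since $q+1\ge2$, any two of the sets $A_{W,w}$ intersect, so this union is a single gadget.

It follows from (5) that a minimum tree on $A_{W,w}\cup\{r\}$ costs $z_W(A_{W,w})$ and is a gadget with this terminal set. For each $w\notin W$, add weight $1/(q+1)$ to this component, with sink $r$. Every alive terminal belongs to exactly $q+1$ of the sets $A_{W,w}$. The resulting solution is therefore feasible and costs $z_W(U_W)$. By (1) it is optimal, and every optimal solution uses only components of slack zero.

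Let $x_w$ be the weight of $F(W,w)$ in an optimal solution. Equality in (1) gives $\sum_{w\in Q}x_w=1$ for every $(q+1)$-subset $Q$ of $[D]\setminus W$. If $D-|W|>q+1$, comparing subsets that differ in one element shows that all $x_w$ equal $1/(q+1)$. Otherwise all the gadgets $F(W,w)$ have the same terminal set, which receives weight one. □

Suppose a round in state $W$ buys the gadgets $F(W,w)$ for $w\in I$. The terminals that remain are $r$ and those of $U_{W\cup I}$. In $G_{W\cup I}$ the bought gadgets are attached only to the root, so contracting their Steiner nodes has no further effect. By induction, every run starts in state $\emptyset$ and passes through instances $G_W$ for an increasing sequence of states.

### 4.2 All rounds

By symmetry, the right-hand side of (3) depends only on $j=|W|$. Call it $b_j$. Since $\varphi$ is monotone and $S_W(\sigma)$ shrinks as $W$ grows, we have $b_0\ge b_1\ge\dots\ge b_{D-1}$. Put $B=\sum_{j=0}^{D-1}b_j$.

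**LEMMA 9.** *Every $k$-run on $G$ costs at least $B$.*

PROOF. Order $[D]$ as $w_1,\dots,w_D$, listing the bought indices first, round by round. Let $a$ be the number of bought indices, and put $W_i=\{w_1,\dots,w_i\}$. For $i\le a$, the gadget with index $w_i$ is bought in a state of size at most $i-1$. By (5) it costs at least $b_{i-1}$. Distinct gadgets share no edge, so Step (1) costs at least $b_0+\dots+b_{a-1}$.

The sets $A_{W_{i-1},w_i}$ partition $U$. For $u\in A_{W_{i-1},w_i}$ put $\pi(u)=y_{W_{i-1}}(u)$. A path from $u$ to another terminal begins with a full tree whose only source is $u$. By the Slack Lemma for $W_{i-1}$, it costs at least $\pi(u)$.

Direct the tree of Step (2) towards $r$. Each $u\in U_{W_a}$ has its own outgoing edge, so the tree costs at least $\pi(U_{W_a})=b_a+\dots+b_{D-1}$. □

**LEMMA 10.** *For a fixed template, $B/N\to\Psi$ as $q\to\infty$.*

PROOF. Evaluate $b_j$ by (3) with $W=[j]$ and $w=j+1$. Each $\sigma$ then contributes to exactly one $b_j$. Hence $B=(q+1)N\cdot E[\varphi(S^*)]$, where $\sigma$ is uniform in $\Sigma$ and $S^*$ is the set of colors that do not occur before the $0$.

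Generate $\sigma$ by giving its $D$ symbols independent uniform times in $[0,1]$ and sorting them. If the $0$ has time $\tau$, each color belongs to $S^*$ independently with probability $p=(1-\tau)^q$. For a set $S$ of size $s\ge1$, substituting $p$ for $\tau$ gives

$$
(q+1)\Pr[S^*=S]=\Big(1+\frac1q\Big)\int_0^1p^{\,s-1+1/q}(1-p)^{P-s}\,dp .
$$

This tends to $(s-1)!\,(P-s)!/P!=1/\big(s\binom Ps\big)$. □

**THEOREM 11.** *For every template and every $\delta>0$ there are an integer $k_0$ and arbitrarily large instances such that:*

*(a) every $k$-run with $k\ge k_0$ costs at least $(\Psi/c(T)-\delta)\,opt$;*

*(b) $opt\le\big(c(T)/\varphi([P])+\delta\big)\,opt_f$.*

PROOF. Take $q$ large, $\kappa$ small and $k_0=|U|+1$. For the graph $G$, claim (a) follows from (4) and Lemmas 9 and 10. Claim (b) follows from (4) and $opt_f=z_\emptyset(U)\ge N\varphi([P])$.

For larger instances, glue $m$ copies of $G$ at $r$ and keep the same $k_0$. Give each copy its own state and prices. Every full tree lies in one copy, so the Slack Lemma still applies. The solutions of Lemma 8 for the individual copies together form a feasible solution, which is optimal by (1). Every support component of an optimal solution is thus a union of gadgets of the current states.

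The accounting of Lemma 9 now applies to each copy and gives total cost at least $mB$. The bounds on $opt$ and $opt_f$ are multiplied by $m$ as well. □

## 5. TWO TEMPLATES

It remains to find templates for which $\Psi/c(T)$ is large.

### 5.1 A Lower Bound of 607/480 in General Graphs

Let $T_n$ consist of a path $v_0,v_1,\dots,v_{5n}$ with edges of cost $1$, together with a leaf $i$ attached to each $v_i$ by an edge of cost $3$. Let $\rho$ be the leaf $0$, and color each leaf $i\ge1$ by its residue modulo $5$. Then $P=5$ and $c(T_n)=20n+3$.

**LEMMA 12.** *The template $T_n$ satisfies $\varphi([5])\ge20n$ and $\Psi\ge607n/24$.*

PROOF. For a set $S$ of $s\ge1$ colors put

$$
\alpha_S=\begin{cases}
5/s&\text{if }s\ge3;\\
5/2&\text{if }s=2\text{ and the colors are not cyclically adjacent;}\\
9/4&\text{if }s=2\text{ and the colors are cyclically adjacent;}\\
4&\text{if }s=1.
\end{cases}
$$

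We claim that $y=3+\alpha_S$ on $L_S$ is feasible for (2). Consider a piece $(Z,t)$ with $Z\subseteq L_S$. It costs $3(|Z|+1)+d$, where $d$ is the difference between the largest and the smallest element of $Z\cup\{t\}$. So we need
$$\alpha_S|Z|\le3+d.$$

Write $|Z|=gs+h$ with $g\ge0$ and $1\le h\le s$. Advancing by $s$ members of $L_S$ means advancing by five positions, so $d\ge5g+h-1$. Since $t\notin Z$, also $d\ge|Z|$.

- If $s\ge3$, then $\alpha_S|Z|=5g+h+h(5-s)/s\le5g+h+2\le 3+d$.
- If $s=2$ and $h=1$, then $\alpha_S|Z|\le5g+5/2\le3+d$.
- If $s=h=2$ and the colors are not adjacent, then $d\ge5g+2$ and $\alpha_S|Z|=5g+5$.
- If $s=h=2$ and the colors are adjacent, then $\alpha_S|Z|=9(g+1)/2$. For $g\ge1$ this is at most $5g+4\le3+d$. For $g=0$ use $d\ge2$.
- If $s=1$, then $\alpha_S|Z|=4(g+1)$. For $g\ge1$ this is at most $5g+3\le3+d$. For $g=0$ use $d\ge1$.

Hence $\varphi(S)\ge ns(3+\alpha_S)$, and in particular $\varphi([5])\ge20n$. Five of the ten pairs of colors are adjacent, so

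$$
\Psi\ \ge\ n\Big(15+4+\frac{19}{8}+\frac53+\frac54+1\Big)=\frac{607}{24}\,n.\qquad\square
$$

PROOF OF THEOREM 2. Apply Theorem 11, with $\delta/2$ in place of $\delta$, to $T_n$ for large $n$. By Lemma 12, $\Psi/c(T_n)\ge607n/(480n+72)$ and $c(T_n)/\varphi([5])\le1+3/(20n)$. □

### 5.2 A Tight Bound for Quasi-Bipartite Graphs

Hubs are adjacent to other Steiner nodes, so here we must do without them. This is where ties enter.

PROOF OF THEOREM 3. Let $T$ be a star with five unit edges, and give the four leaves of $L$ distinct colors. For $S\ne\emptyset$, the vector $y^S=1+1/|S|$ on $L_S$ is feasible for (2). Its value $|S|+1$ is the cost of the piece $(L_S,\rho)$. Thus $\varphi(S)=|S|+1$, and we take $\mathcal K_S$ to be $q+1$ copies of that piece. We obtain

$$
\frac{\Psi}{c(T)}=\frac15\sum_{s=1}^4\frac{s+1}{s}=\frac{73}{60}.
$$

Carry out the construction of Section 3.2 with $\kappa=0$, and identify all hubs with $r$. Every edge now has cost one and joins a terminal to a Steiner node. Each gadget is a union of stars meeting at $r$, of cost $y_W(A_{W,w})$. Also $opt\le5N$. Let $k\ge k_0=|U|+1$, and use $r$ as the root.

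We maintain the following invariant for a state $W$. The current instance is obtained by merging with $r$ the dead terminals and some Steiner nodes that have no alive neighbor. In particular, the gadgets of state $W$ are intact.

Use the prices $y_W$, which are positive on $U_W$. A full tree is a star. Suppose its center has label $\sigma$, and put $s=|S_W(\sigma)|$. If $s=0$, its sources have price zero and its slack is positive. Otherwise the center has at most $s$ alive neighbors, each of price $1+1/s$. If $j$ of them are sources, their total price is $j+j/s$, while the star costs at least $j+1$. So the slack is nonnegative, and it is zero only if every alive neighbor of the center is a source.

It follows that a minimum tree on $A_{W,w}\cup\{r\}$ costs exactly $y_W(A_{W,w})=b_{|W|}$. Such a tree contains no other terminal, and none of its Steiner nodes has an alive neighbor outside $A_{W,w}$. Contracting it therefore establishes the invariant for $W\cup\{w\}$.

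For each $w\notin W$, add weight $1/(q+1)$ to the component on $A_{W,w}\cup\{r\}$ with sink $r$. This solution is feasible, and it is optimal by (1). By the last paragraph of the proof of Lemma 8, it is determined by its support and its tight singleton constraints. Hence it is an extreme point.

With these solutions, iteration $j+1$ costs $b_j$ whichever component is sampled. The algorithm stops when the state becomes inactive, and the remaining $b_j$ are then zero. The total cost is $B$, and Lemma 10 gives $B/(5N)\to73/60$. □

## 6. VARIANTS OF THE ALGORITHM

We now check that the bound of Theorem 2 covers the three algorithms of Byrka et al. and withstands two natural modifications.

### 6.1 Phases and Derandomization

**COROLLARY 13.** *For every $\delta>0$ and every sufficiently small fixed $\varepsilon>0$, there are instances on which the randomized, phase-based and derandomized algorithms of Byrka et al. [2013], with accuracy $\varepsilon$, always pay at least $(607/480-\delta)\,opt$.*

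PROOF. These algorithms obtain their fractional solutions by solving $k$-DCR exactly, where $k\to\infty$ as $\varepsilon\to0$. Every execution of the randomized algorithm is thus a $k$-run.

The phase-based algorithm rounds positive values up, duplicates components and adds single-terminal components. None of this puts a new nontrivial component in the support. It then contracts several components per phase and ends with a terminal spanning tree. Every execution is again a $k$-run, and the derandomized algorithm returns the cheapest of a set of such executions.

There is one exception: the remaining instance may be solved exactly once its number of terminals is bounded by a function of $\varepsilon$. Each terminal is within distance $c(T)+2\kappa$ of $r$. Replacing this step by Step (2) therefore increases the cost by an amount independent of the number $m$ of glued copies. Apply Theorem 2 with $\delta/2$ and take $m$ large. □

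### 6.2 Approximate LP Solutions

Theorem 1 allows the LP to be approximated by any method. The lower bound persists in that generality.

**THEOREM 14.** *For every $\delta>0$ there are an instance and an $\varepsilon_0>0$ such that iterative randomized rounding, using arbitrary $(1+\varepsilon_0)$-approximate solutions to DCR, has expected cost at least $(607/480-\delta)\,opt$.*

PROOF. Take a single graph $G$ with $B\ge(607/480-\delta/2)\,opt$. Let $\gamma>0$ be the least positive slack of a directed tree of $G_W$ under $z_W$, over all active $W$.

Consider an iteration in an active state $W$. The LP value is $z_W(U_W)\le opt$. By Lemma 4 and (1), the components that are not gadgets of state $W$ have total weight at most $\varepsilon_0\,opt/\gamma$. All components together have weight at least one. So the sample is a gadget of state $W$ with probability at least $1-\varepsilon_0\,opt/\gamma$.

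At most $D$ such samples finish the algorithm, and together they cost at least $B$. The expected cost is therefore at least $(1-D\varepsilon_0\,opt/\gamma)B$. Choose $\varepsilon_0$ small enough. □

### 6.3 Post-Processing

When components are bought one at a time, pruning and reconnecting the output does not help.

**LEMMA 15.** *Consider a $k$-run on $G$, with $k\ge|U|+1$, that buys one component per round. Every Steiner tree made of edges of the bought components and of edges between terminals in the metric closure of $G$ costs at least $B$.*

PROOF. Use the prices $\pi$ from the proof of Lemma 9, which satisfy $\pi(U)=B$. Direct the tree towards $r$ and split it into full trees. An edge between two terminals costs at least the price of its source, as shown in that proof. Any other full tree lies in a bought gadget $F(W_{i-1},w_i)$. On the sources of that gadget $\pi=y_{W_{i-1}}\le z_{W_{i-1}}$, so by the Slack Lemma the full tree costs at least the price of its sources. Summing gives the claim. □

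As $k\to\infty$, the worst-case ratio of iterative randomized rounding in general graphs thus lies between $607/480$ and $\ln4$. We leave its exact value open. By Theorem 11, any template with $\Psi/c(T)>607/480$ would raise the lower bound.
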